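# A Sharp Density-Ratio Threshold for Split Balancing Forests

Claude

*Autonomous unpublished manuscript*

## Abstract

The balanced median forest of Zhang, Ji and Bradic cuts every coordinate equally often. It attains the minimax rate over every Hölder class when the covariates are uniform. We ask whether uniformity can be replaced by the usual assumption of a density bounded above and below. The answer depends on the numerical value of the ratio $\Lambda$ of the two bounds. For smoothness $s>1/2$, in every dimension $d\ge2$, the forest is minimax optimal over all such designs if and only if

$$\Lambda<\Big(\frac{2s+1}{2s-1}\Big)^2 .$$

For Lipschitz functions the threshold is $9$. At the threshold the risk exceeds the minimax rate by a factor of exact order $(\log N)^{2d/(6s+3d)}$. Above it the loss is a power of $N$, whose exponent grows like the $3/2$ power of the excess. As $\Lambda\to\infty$ the rate exponent tends to $1/(d+1)$, however smooth the regression function is. Continuous densities never affect the integrated rate, while the uniform rate fails for every $\Lambda>1$. The lower bounds are not removed by tuning the leaf size or by averaging polynomially many trees. The proofs rest on a sharp moment inequality for the martingales formed by the sides of a cell.

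## 1 Introduction

Convergence rates for random forests [5] are often derived for uniformly distributed covariates. For histograms and nearest neighbors this assumption is harmless, because a density bounded above and below changes only the constants. We show that for a forest that is optimal under the uniform design, such a density can change the rate.

Let $(X_i,Y_i)_{i=1}^N$ be i.i.d., with $X_i\in[0,1]^d$ and $m(x)=\mathbb E[Y\mid X=x]$. We measure accuracy by the integrated mean squared error (IMSE). Over the Hölder class $\mathcal H^{q,\beta}$, with smoothness $s=q+\beta$, the minimax IMSE is of order [16]

$$\psi_N=N^{-2s/(2s+d)} .$$

Median trees that cycle through the coordinates are classical, and their consistency does not require a uniform design [9, Chapter 20]. Duroux and Scornet [10] and Klusowski [12] obtained rates for median forests with random directions under the uniform design. These rates are slower than $\psi_N$ when $d\ge2$. Mondrian forests, whose cuts ignore the data, attain $\psi_N$ for Lipschitz functions under any design [13]. Bettinger, Portier and Saumard [3] relate optimal pointwise and uniform rates to bounded aspect ratios, and show that blind random directions destroy this property.

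Zhang, Ji and Bradic [18] removed the loss caused by random directions. Their adaptive split balancing forest always cuts a direction that has been cut least often. With median cuts and polynomial fits in the leaves, it attains $\psi_N$ for every $s$, as well as the optimal uniform rate. They adopt the uniform design as a simplification. Under that design, equal numbers of cuts give comparable side lengths.

We determine when this implication survives for other designs. A bounded density fixes the volume of a leaf up to a constant, but it does not fix the shape. Small displacements of the medians can lengthen one side and shorten another at every scale. Table 1 summarizes the outcome, with $\Lambda_s=((2s+1)/(2s-1))^2$.

**Table 1.** Worst-case IMSE of the optimally tuned balanced median forest, for $d\ge2$ and $s>1/2$.

| Source | Design density | IMSE |
|---|---|---|
| [18] | uniform | $\psi_N$ |
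| Theorem 2.2(a) | ratio at most $\Lambda<\Lambda_s$ | $\psi_N$ |
| Theorem 2.2(b) | ratio at most $\Lambda_s$ | $\psi_N(\log N)^{2d/(6s+3d)}$ |
| Theorem 2.2(c) | ratio at most $\Lambda_s+\Delta$, $\Delta$ small | $\psi_NN^{\Theta(\Delta^{3/2})}$ |
| Corollary 3.1 | continuous and positive | $\psi_N$ |
| Theorem 3.2 | ratio at most $\Lambda$, $\Lambda$ large | exponent tends to $1/(d+1)$ |

Our method has precedents in analysis. We use Burkholder's technique of special functions for zigzag martingales [6]. The extremal examples are relatives of staircase laminates [1, 4], and successive coordinate cuts were used by Rivière and Ye [14] to construct maps with a prescribed Jacobian. The contrast between continuous and merely bounded densities resembles the one for the Monge–Ampère equation [7, 17]. The first-moment bound on side lengths is classical for median trees [9]; see also [15, 19]. What is needed here, and what we have not found in earlier work on trees, is the exact behavior of the higher moments and its transfer to averaged trees grown from samples.

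## 2 Balanced Median Forests under Non-Uniform Designs

### 2.1 The forest and its risk

Throughout, $d\ge2$. Let $\mathcal F(\Lambda)$ be the set of densities on $[0,1]^d$ with $\operatorname{ess\,sup}f\le\Lambda\operatorname{ess\,inf}f$.

**Assumption 1.** The law $\mu$ of $X$ has a density $f\in\mathcal F(\Lambda)$.

**Assumption 2.** The conditional variance $\operatorname{Var}(Y\mid X)$ lies between two positive constants.

**Assumption 3.** We have $m\in\mathcal H^{q,\beta}$, with $q\ge0$ an integer and $\beta\in(0,1]$. That is, the derivatives of order at most $q$ are bounded by a constant $L_0$, and those of order $q$ are $\beta$-Hölder with constant $L_0$.

We study the local adaptive split balancing forest of [18] with balance parameter $\alpha=1/2$, the case proved optimal there. Fix $w\in(0,1]$ and put $n=\lfloor wN\rfloor$. Each of the $B$ trees is built as follows.

1. Choose $n$ of the $N$ indices, independently of the data.
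2. While a node contains at least $2k$ of the chosen points, cut it along a direction used least often on its path. Place the cut so that the counts of the two children differ by at most one.
3. In each leaf, fit a polynomial of degree at most $q$ to the chosen points by least squares.

The forest $\widehat m$ is the average of the trees. Ties in step 2 may be resolved in any way that does not use the responses. Each path consists of *rounds* of $d$ cuts, one in each direction. We assume that $\log^2N\le k\le N/\log N$ and that $B$ is at most a fixed power of $N$.

Write $\xi$ for the auxiliary randomness, and define

$$\mathcal R=\mathbb E\Big[\int(\widehat m-m)^2d\mu\ \Big|\ X_1,\dots,X_N,\xi\Big],\qquad \mathfrak R_N(\Lambda)=\min_k\ \sup_{f\in\mathcal F(\Lambda),\ m\in\mathcal H^{q,\beta}}\operatorname{median}(\mathcal R).$$

All our bounds on $\mathcal R$ hold *with high probability* (w.h.p.), meaning with probability at least $1-1/N$ for all large $N$. Any other fixed quantile could therefore replace the median.

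### 2.2 Design density and approximation error

Let $h_j(R)$ be the $j$-th side length of a rectangle $R$, and $|R|$ its volume. The squared bias of a tree is controlled by the moments $\mathbb E\,h_j(L(X))^{2s}$, where $L(X)$ is the leaf containing an independent test point $X\sim\mu$.

Fix a tree. Let $R_t$ be the node of depth $t$ containing $X$, held constant once a leaf is reached. With $c_f=(\operatorname{ess\,sup}f\cdot\operatorname{ess\,inf}f)^{1/2}$, the sequence

$$g_t=c_f\,\frac{|R_t|}{\mu(R_t)}=c_f\,\mathbb E\Big[\frac1{f(X)}\ \Big|\ R_t\Big]$$

is a martingale with values in $[\Lambda^{-1/2},\Lambda^{1/2}]$. Fix a direction $j$, and call a step active if it cuts along $j$. Then

$$h_j(R_t)=a_t\prod_{u<t\text{ active}}\frac{\mu(R_{u+1})}{\mu(R_u)},\qquad\text{where}\quad a_t=\prod_{u<t\text{ active}}\frac{g_{u+1}}{g_u}.\tag{2.1}$$

For median cuts each mass fraction is close to $1/2$. Thus $a_t$ is the factor by which the design distorts the $j$-th side.

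**Definition.** A *$\Lambda$-pair* is an adapted sequence $(a_t,g_t)_{t\ge0}$ with $a_0=1$ and the following properties.

- The sequence $g$ is a martingale with values in $[\Lambda^{-1/2},\Lambda^{1/2}]$.
- Each step is either *active*, with $a_{t+1}=a_tg_{t+1}/g_t$, or *passive*, with $a_{t+1}=a_t$. The type of the step is determined at time $t$.

The pair is *dyadic* if $g_0=1$ and $g_{t+1}=g_t(1\pm\theta_t)$, where the signs are fair coin tosses, and both $\theta_t$ and the type of the step are functions of the earlier tosses.

The sequence $a$ is itself a martingale. Let $M_T(p,\Lambda)$ be the supremum of $\mathbb E a_T^p$ over all $\Lambda$-pairs. By Jensen's inequality, $M_T(p,\Lambda)=1$ for $p\le1$.

**Theorem 2.1.** *Let $p>1$, $T\ge1$ and $\Lambda(p)=((p+1)/(p-1))^2$.*

*(a) If $\Lambda<\Lambda(p)$, then $\sup_TM_T(p,\Lambda)<\infty$.*

*(b) If $\Lambda=\Lambda(p)$, then $cT^{2/3}\le M_T(p,\Lambda)\le CT^{2/3}$.*

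*(c) If $\Lambda=\Lambda(p)+\Delta$ with $0<\Delta\le\Delta_0$, then*
$$c\,e^{c\Delta^{3/2}T}\le M_T(p,\Lambda)\le C\Delta^{-1}e^{C\Delta^{3/2}T}.$$

*The positive constants $c,C,\Delta_0$ depend only on $p$. The lower bounds are achieved by dyadic pairs, and in (c) one pair serves for all $T$.*

### 2.3 Theoretical results

Put $\Lambda_s=\Lambda(2s)$ for $s>1/2$, and $\Lambda_s=\infty$ for $s\le1/2$.

**Theorem 2.2.** *Let Assumptions 1–3 hold.*

*(a) If $\Lambda<\Lambda_s$, then $\mathfrak R_N(\Lambda)\asymp\psi_N$.*

*(b) If $\Lambda=\Lambda_s$, then $\mathfrak R_N(\Lambda)\asymp\psi_N(\log N)^{2d/(6s+3d)}$.*

*(c) If $\Lambda>\Lambda_s$, there are $\kappa>0$ and a density $f\in\mathcal F(\Lambda)$, both independent of $N$, with the following property. For every $k$, some $m\in\mathcal H^{q,\beta}$ has $\mathcal R\ge\psi_NN^\kappa$ w.h.p. Moreover, for every sufficiently small $\Delta>0$ and all large $N$,*
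$$\psi_NN^{c\Delta^{3/2}}\le\mathfrak R_N(\Lambda_s+\Delta)\le\psi_NN^{C\Delta^{3/2}},$$
*where $c,C>0$ depend only on $s$ and $d$.*

The threshold does not depend on the dimension, and it decreases with the smoothness. It equals $9$ for $s=1$, $25/9$ for local linear forests with $s=2$, and $49/25$ for local quadratic forests with $s=3$.

## 3 Continuous Designs and Rough Designs

### 3.1 The two extremes

Only the oscillation of the density at small scales matters. Define

$$\Lambda_{\rm loc}(f)=\lim_{\epsilon\downarrow0}\ \sup_{\operatorname{diam}(R)\le\epsilon}\frac{\operatorname{ess\,sup}_Rf}{\operatorname{ess\,inf}_Rf},$$

where $R$ ranges over rectangles.

**Corollary 3.1.** *Let Assumptions 1–3 hold with any $\Lambda$. Suppose that $\Lambda_{\rm loc}(f)<\Lambda_s$, or that the coordinates of $X$ are independent. Then $k\asymp N^{2s/(2s+d)}$ gives $\mathcal R\le C_f\psi_N$ w.h.p. In particular, this holds for every $s$ when $f$ is continuous and positive.*

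At the other extreme, a bounded density can erase the benefit of all smoothness beyond $1/2$.

**Theorem 3.2.** *Let $s\ge1/2$ and let Assumption 2 hold. For every $\Lambda$,*
$$\mathfrak R_N(\Lambda)\le CN^{-1/(d+1)}.$$
*Conversely, let $m(x)=c_1x_1^{q+1}$, where $c_1>0$ is small enough that $m\in\mathcal H^{q,\beta}$. For every $\epsilon>0$ there is a density that takes two positive values and does not depend on $N$, such that for every $k$,*
$$\mathcal R\ge N^{-1/(d+1)-\epsilon}\quad\text{w.h.p.}$$

### 3.2 Uniform consistency rate

The optimal squared error in the supremum norm is $\psi_N$ times a power of $\log N$ [16]. For this loss the threshold is $1$.

**Theorem 3.3.** *Let $s>0$, $\Lambda>1$, and let Assumption 2 hold. There are $\kappa>0$ and $f\in\mathcal F(\Lambda)$, independent of $N$, such that for every $k$ some $m\in\mathcal H^{q,\beta}$ satisfies*
$$\mathbb E\big[\|\widehat m-m\|_\infty^2\mid X_1,\dots,X_N,\xi\big]\ge\psi_NN^\kappa\quad\text{w.h.p.}$$

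### 3.3 Application: outcome regressions in causal inference

Non-uniform designs arise in treatment effect estimation even when $X$ is uniform. Given the treatment indicators, the treated units form an i.i.d. sample whose covariate density is proportional to the propensity score $\pi$.

The analysis of the average treatment effect in [18] applies the uniform-design rate to the treated and control samples. Since $\pi$ is Hölder continuous there, Corollary 3.1 justifies that step for $\alpha=1/2$.

Overlap alone is not enough. The condition $\epsilon\le\pi\le1-\epsilon$ allows exactly the treated densities in $\mathcal F((1-\epsilon)/\epsilon)$. By Theorem 2.2, the forest estimates Lipschitz outcome regressions at the minimax rate, uniformly over these propensity scores, if and only if $\epsilon>0.1$. By coincidence, this is the customary trimming level [8].

## 4 Discussion

Balancing the number of cuts controls the moments of the side lengths only up to the order $(\sqrt\Lambda+1)/(\sqrt\Lambda-1)$. Balancing the lengths themselves has no such limit. By Lemma S.1, a median cut leaves each child at least a fraction $1/(3\Lambda)$ of the side. Always cutting the longest side therefore keeps the aspect ratio below $3\Lambda$, and restores the rate $\psi_N$ for every $\Lambda$. This remedy is in the spirit of [11] and [3]; see [2] for the role of aspect ratios in nearest neighbor search.

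Two questions remain. We determine the rate exponent up to the threshold, its order of change just above the threshold, and its limit as $\Lambda\to\infty$, but not its exact value in between. Also, identity (2.1) holds for any axis-aligned tree, so Theorem 2.1 bounds the distortion of supervised trees as well, but our risk lower bounds concern median cuts only.

---

# Supplementary Materials

**Notation.** Put $h=(k/n)^{1/d}$ and $\zeta=\sqrt{\log N/k}$. Both tend to zero. The norm $\|\cdot\|$ and the inner product are those of $L^2(\mu)$.

Tree $b$ predicts $\sum_iW_{bi}(x)Y_i$. We write $W_i=B^{-1}\sum_bW_{bi}$ and $\overline m(x)=\sum_iW_i(x)m(X_i)$. Let $L_b(x)$ be the leaf of tree $b$ containing $x$. Let $\Pi_b$ be the orthogonal projection onto the functions that are polynomials of degree at most $q$ on each leaf of tree $b$.

Constants $c,C$ may change from line to line and never depend on $N$ or $k$. A node of depth $t$ contains $n2^{-t}$ chosen points, up to an error of at most one. Hence each leaf has depth at most $T:=\lceil\log_2(n/k)\rceil+1$ and has been cut $\log_2(1/h)+O(1)$ times in each direction.

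## A Auxiliary Lemmas

**Lemma S.1.** *Fix $f\in\mathcal F(\Lambda)$ and a bounded function $m$. W.h.p., the following hold for all trees.*

*(i) The product of the mass fractions $\mu(\text{child})/\mu(\text{parent})$ over any $l$ cuts on a path is $2^{-l}(1+O(\zeta))$, uniformly in $l$.*

*(ii) Every rectangle $R$ contains at most $C(N\mu(R)+\log N)$ of the points $X_1,\dots,X_N$.*

*(iii) The leaf fits are well defined, and $|W_{bi}(x)|\le C/k$.*

*(iv) For all $x$, $\big|\sum_iW_{bi}(x)m(X_i)-\Pi_bm(x)\big|\le C\zeta\|m\|_\infty$.*

We always work on this event. By (i), every leaf has mass of order $h^d$, and every cut leaves each child at least a fraction $1/(3\Lambda)$ of the side being cut.

Let $R$ be a node of depth $d\tau$ on which the density has ratio at most $\Lambda'$. Applying (2.1) to $\mu(\cdot\mid R)$ and using (i) gives

$$\mathbb E\big[h_j(L_b(X))^p\mid X\in R\big]\le C\,\big(2^\tau h\,h_j(R)\big)^p\,M_T(p,\Lambda').\tag{A.1}$$

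The expectation is over the test point only.

**Lemma S.2.** *Under Assumptions 1–3, on the event of Lemma S.1,*
$$\frac ck\le\mathcal R-\|\overline m-m\|^2\le\frac Ck,\qquad \|\overline m-m\|^2\le C\max_b\sum_{j=1}^d\mathbb E\,h_j(L_b(X))^{2s}.$$

**Lemma S.3.** *Each dyadic $\Lambda$-pair determines a density $f\in\mathcal F(\Lambda)$ with the following property. Let $k\ge N^{s/(2s+d)}$ and $\tau=\lfloor c_*\log(n/k)\rfloor$, where $c_*>0$ depends only on $s,d,\Lambda$.*

*(i) Some $m\in\mathcal H^{q,\beta}$ satisfies $\|\overline m-m\|^2\ge c\,h^{2s}\,\mathbb Ea_\tau^{2s}$ w.h.p.*

*(ii) Some $m\in\mathcal H^{q,\beta}$ satisfies $\|\overline m-m\|_\infty\ge c\,h^s\max a_\tau^s$ w.h.p.*

*The constants, and the required size of $N$, do not depend on the pair.*

## B Proof of the martingale inequality

**Proof of Theorem 2.1.** We may assume $\Lambda>1$. Put $p_*=(\sqrt\Lambda+1)/(\sqrt\Lambda-1)$, so that $\Lambda=\Lambda(p_*)$. Constants in this proof depend only on $p$.

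**Step 1: a nearly concave function.** Let $0\le\eta\le\eta_0$, where $\eta_0\le(p-1)/2$ is small. Set $r=p-\eta$ and $\gamma=(r+1)/(r-1)$. On $[1/\gamma,\gamma]$ define

$$\ell(g)=1-\tfrac{r-1}2(g-1),\qquad F(g)=\begin{cases}g^{-p}\big(1-\tfrac{r+1}2(1-g)\big),&g\le1,\\[2pt] \ell(g),&g\ge1.\end{cases}$$

The function $F$ vanishes at both endpoints and is positive between them. Direct substitution gives

$$g^pF(g)=gF(1/g).\tag{B.1}$$

We also have $F'(1-)=\ell'(1)-\eta$ and, for $g<1$,

$$F''(g)=\tfrac p2\,g^{-p-2}\big[2\eta-(r+1)(p-1)(1-g)\big].\tag{B.2}$$

Taylor's formula therefore yields, for $0\le u\le1-1/\gamma$,

$$\eta u-Cu^3\le F(1-u)-\ell(1-u)\le C\eta u-cu^3.\tag{B.3}$$

We claim that there is a concave function $\widetilde F$ with

$$F\le\widetilde F\le(1+C\eta^{3/2})F.\tag{B.4}$$

If $\eta=0$, then $F$ itself is concave. Otherwise let $\rho$ be the maximum of $F/\ell$ on $[1/\gamma,1]$, attained at $g_1$. Since $\ell\ge1$ on this interval, (B.3) gives $1<\rho\le1+C\eta^{3/2}$ and $1-g_1\le C\sqrt\eta$. The point $g_1$ is interior, so $\rho\ell$ is tangent to $F$ there and $F''(g_1)\le0$. By (B.2), $F$ is concave on $[1/\gamma,g_1]$.

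Define $\widetilde F=F$ on $[1/\gamma,g_1]$ and $\widetilde F=\rho\ell$ on $[g_1,\gamma]$. This function is concave and dominates $F$. On $[g_1,1]$, the lower bound in (B.3) gives $F\ge(1-C\eta^{3/2})\ell$. This proves (B.4).

**Step 2: upper bounds.** Let $V_t=a_t^pF(g_t)$. At a passive step, Jensen's inequality and (B.4) give

$$\mathbb E[V_{t+1}\mid\text{past}]\le(1+C\eta^{3/2})V_t.$$

At an active step, (B.1) gives $V_{t+1}=(a_t/g_t)^p\,g_{t+1}F(1/g_{t+1})$. The function $g\mapsto g\widetilde F(1/g)$ is concave because $\widetilde F$ is. Hence the same inequality holds.

Suppose that $r<p_*$. Then $[\Lambda^{-1/2},\Lambda^{1/2}]\subset(1/\gamma,\gamma)$, and on this interval $(p_*-r)/(p_*+1)\le F\le C$. Therefore

$$M_T(p,\Lambda)\le C\,\frac{p_*+1}{p_*-p+\eta}\,e^{C\eta^{3/2}T}.$$

For (a), we have $p_*>p$ and take $\eta=0$. For (b), we have $p_*=p$ and take $\eta=\eta_0T^{-2/3}$. For (c), we have $p-p_*\asymp\Delta$ and take $\eta=2(p-p_*)$.

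**Step 3: an extremal pair.** Now take $r=p_*$. Then $\eta=p-p_*\in[0,\eta_0]$ and $\gamma=\sqrt\Lambda$. For a small $\delta>0$, define a dyadic pair by the following rules.

- From $g=1$, take a passive step to $1\pm\delta$.
- From $g\in(1,\gamma)$, take a passive step to $g\pm\operatorname{dist}(g,\{1,\gamma\})$.
- From $g\in(1/\gamma,1)$, take an active step to $g\pm\operatorname{dist}(g,\{1/\gamma,1\})$.
- The points $1/\gamma$ and $\gamma$ are absorbing.

An excursion starts at $1$ and ends at the next visit to $\{1/\gamma,1,\gamma\}$. Each step after the first ends it with probability at least $1/2$. Its length $S$ thus satisfies $\mathbb P(S>t)\le2^{1-t}$ for integers $t\ge1$.

By optional stopping, an excursion through $1+\delta$ returns to $1$ with probability $1-(r-1)\delta/2$, and it leaves $a$ unchanged. An excursion through $1-\delta$ returns with probability $1-(r+1)\delta/2$, and it then multiplies $a$ by $1/(1-\delta)$. By (B.3),

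$$\lambda:=\mathbb E[a_S^p;\,g_S=1]=\frac{F(1+\delta)+F(1-\delta)}2\ge1+\frac{\eta\delta-C\delta^3}2.\tag{B.5}$$

The numbers $\lambda^{-1}\mathbb E[a_S^p;\,g_S=1,\,S=t]$ form a probability distribution in $t$. Its mean is at most a constant $K$, by the tail bound on $S$. Let $S_j$ be the time of the $j$-th return to $1$, with $S_j=\infty$ if there is none. The Markov property, together with Markov's inequality for the $j$-fold convolution of this distribution, gives

$$\mathbb E[a_{S_j}^p;\,S_j\le2Kj]\ge\lambda^j/2.\tag{B.6}$$

**Step 4: lower bounds.** In case (c), choose $\delta=c\sqrt\eta$ with $c$ small. Then $\lambda\ge1+c'\eta^{3/2}$ by (B.5). Since $a^p$ is a submartingale, (B.6) gives $\mathbb Ea_T^p\ge\frac12\lambda^{\lfloor T/(2K)\rfloor}$, as required.

In case (b), we have $\eta=0$. Choose $\delta=cT^{-1/3}$, so that $\lambda^j\ge c'$ for all $j\le T$. For large $T$, an excursion ends at $\gamma$ within $T/2$ steps with probability at least

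$$(r-1)\delta/4-2^{2-T/2}\ge c\delta,$$

and such an excursion does not change $a$. For $1\le j\le T/(4K)$, consider the event that $S_j\le2Kj$ and the next excursion is of this kind. These events are disjoint. By (B.6), each contributes at least $c\delta$ to $\mathbb Ea_T^p$. Thus $\mathbb Ea_T^p\ge c\delta T\ge c'T^{2/3}$. For bounded $T$, use $\mathbb Ea_T^p\ge1$. ∎

## C Proofs of the threshold results

**Proof of Theorem 2.2.** Lemma S.2 and (A.1) at the root give, w.h.p.,

$$\mathcal R\le C\big\{k^{-1}+(k/n)^{2s/d}M_T(2s,\Lambda)\big\}.\tag{C.1}$$

If $k<N^{s/(2s+d)}$, then $\mathcal R\ge c/k\ge c\psi_N^{1/2}$. This exceeds each claimed lower bound when $\kappa$ and $\Delta$ are small. For the remaining $k$, Lemmas S.2 and S.3 show that any dyadic pair yields $f$ and $m$ with

$$\mathcal R\ge c\big\{k^{-1}+(k/n)^{2s/d}\,\mathbb Ea_\tau^{2s}\big\}\quad\text{w.h.p.}\tag{C.2}$$

Both $T$ and $\tau$ are of order $\log(n/k)$.

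For (a), use the constant pair in (C.2). Both bounds are of order $k^{-1}+(k/n)^{2s/d}$, whose minimum is of order $\psi_N$.

For (b), use the pair of Theorem 2.1(b) with horizon $\tau$. Both bounds are of order $k^{-1}+(k/n)^{2s/d}\log^{2/3}(n/k)$. The minimum over $k$ is of order $\psi_N(\log N)^{(2/3)d/(2s+d)}$.

For (c), first let $\Lambda=\Lambda_s+\Delta$ with $\Delta$ small, and use the pair of Theorem 2.1(c). It does not depend on $N$, so neither does its density. It is also a $(\Lambda_s+\Delta_0)$-pair, so $c_*$ can be chosen independently of $\Delta$. Up to factors independent of $N$ and $k$, both bounds take the form $k^{-1}+(k/n)^{2s/d-\theta}$, each with its own $\theta\asymp\Delta^{3/2}$. The minimum over $k$ is of order $\psi_NN^{\theta'}$, where

$$\theta'=\frac{d^2\theta}{(2s+d)(2s+d-d\theta)}\asymp\Delta^{3/2}.$$

For larger $\Delta$, use the inclusion between the classes $\mathcal F(\Lambda)$. ∎

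**Proof of Corollary 3.1.** After $\tau_0$ rounds, every side has length at most $(1-1/(3\Lambda))^{\tau_0}$. If $\Lambda_{\rm loc}(f)<\Lambda'<\Lambda_s$, we can therefore fix $\tau_0$ so that $f$ has ratio at most $\Lambda'$ on every node of depth $d\tau_0$. Applying (A.1) and Theorem 2.1(a) to these nodes gives $\mathbb E\,h_j(L_b(X))^{2s}\le C_fh^{2s}$.

If the coordinates are independent, apply to each its distribution function. This map is bi-Lipschitz in each coordinate, preserves mass fractions, and makes the design uniform. The same moment bound then follows from (A.1) with $\Lambda'=1$. In both cases Lemma S.2 completes the proof. ∎

**Proof of Theorem 3.3.** Choose $p$ so large that $\Lambda(p)<\Lambda$. Theorem 2.1(c) provides a dyadic $\Lambda$-pair with $\max a_\tau\ge(\mathbb Ea_\tau^p)^{1/p}\ge ce^{c\tau}$ for all $\tau$. Take its density.

The conditional expectation in the theorem is at least $\mathcal R\ge c/k$. By Jensen's inequality it is also at least $\|\overline m-m\|_\infty^2$. The first bound settles the case $k<N^{s/(2s+d)}$. Otherwise Lemma S.3(ii) gives the lower bound $c\{k^{-1}+(k/n)^{2s/d-\theta}\}$ for some small $\theta>0$. Minimize over $k$ as above. ∎

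## D Proof of the result for large density ratios

**Proof of Theorem 3.2.** Since $2s\ge1$ and $h_j\le1$, we have $h_j^{2s}\le h_j$. Lemma S.2 and (A.1) with $p=1$ give $\mathcal R\le C(1/k+h)$. Taking $k\asymp N^{1/(d+1)}$ proves the upper bound.

For the lower bound, Lemma S.2 lets us assume $k\ge N^{1/(d+1)}$.

**Step 1: the density.** Fix $0<\eta\le1/10$ and a large integer $H$, and set $\omega=H^{-2-\eta}$. We define *rods* in the unit square, starting with the square itself as generation $0$.

A rod of generation $i$ has the form $[0,2^{-i}]\times I$ with $|I|=\omega^i$. Its *head* is its right half. Its $H$ children are the rods $[0,2^{-i-1}]\times I'$, where the intervals $I'$ have length $\omega^{i+1}$ and are centered in the $H$ equal parts of $I$.

Let $\nu$ have density $1$ on all heads and $\omega^2$ elsewhere. On each rod this density is a rescaled copy of the whole. Let $f(x)$ be proportional to the density of $\nu$ at $(x_1,x_2)$.

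Fix a tree and a value of $(x_3,\dots,x_d)$. The corresponding section is a planar tree, with one vertical cut (direction 1) and one horizontal cut (direction 2) in each round. Its $\nu$-mass fractions obey Lemma S.1(i), so its leaves have $\nu$-mass of order $h^2$. For convenience, continue it indefinitely below the leaves by exact bisections of $\nu$, in balanced order.

Put $c_0=2^{-20}$. A planar node at the end of a round *captures* a rod $D$ if it has the form $[0,y]\times J$, is contained in $D$, and has $\nu$-mass at least $c_0|D|$. The root captures the rod of generation $0$.

**Step 2: captured rods multiply.** We show that, for large $H$ and $N$, if a node captures $D$, then its descendants capture at least $c_0H/2$ children of $D$.

Rescale $D$ to the unit square. In any node $[0,y]\times J$, the mass outside the head of $D$ is at most

$$(H|J|+2)\omega/2+\omega^2\le(H|J|+2)\omega.\tag{D.1}$$

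The capturing node has mass at least $c_0$. Hence $|J|\ge c_0$, and $y>1/2$ by (D.1). It therefore contains at least $c_0H-2\ge c_0H/2$ whole children. Fix one of them, $D'=[0,1/2]\times I'$. Over any interval $I''\subset I'$, the rod $D'$ has mass at least $|I''|/4$.

Follow the path that goes left at vertical cuts and, at horizontal cuts, takes the side holding more of the mass of $D'$. The *share* of a node is the fraction of its mass that lies in $D'$.

*The other children are removed first.* Let $\vartheta=2^{-4/(4+\eta)}>1/2$. We show by induction that $|J|\le\vartheta^t$ after $t$ horizontal cuts, as long as $|J|\ge1/(2H)$. Given this bound, the node has mass at least

$$c_04^{-t-1}\ge c_0|J|^{2+\eta/2}/4.$$

By (D.1), the fraction of its mass outside the head of $D$ is then at most

$$20c_0^{-1}H\omega|J|^{-1-\eta/2}\le80c_0^{-1}H^{-\eta/2}.\tag{D.2}$$

The mass in the head is uniform in $x_2$. So the next horizontal cut multiplies $|J|$ by at most $(1/2+o(1))/(1-80c_0^{-1}H^{-\eta/2})\le\vartheta$, which completes the induction.

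In particular, the share stays below $1/8$ while $|J|\ge1/(2H)$. Once $|J|<1/(2H)$, the node meets no child of $D$ other than $D'$.

*Half of $D'$ survives until the share reaches $1/8$.* We show by induction that, until this moment, no vertical cut and at most one horizontal cut passes through $D'$. These properties imply that the node holds mass at least $\omega/8$ from $D'$.

Consider a node on the path before this moment. The fraction of its mass outside the head of $D$ is bounded either by (D.2) or by $1/8+8\omega$, so it is below $1/3$. A vertical cut therefore falls in the head.

Over $I'\cap J$, the head of $D$ has mass at most $|I'\cap J|/2$, which is at most twice the mass of $D'$ in the node. So the strip over $I'\cap J$ carries less than $3/8$ of the node's mass. After one horizontal cut through $I'$, this strip lies at an end of the node, and a second cut cannot pass through it. This completes the induction.

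The masses of the nodes tend to zero, so the share does reach $1/8$. At that moment the node has mass at least $\omega/8$ and meets no other child of $D$.

*The rod $D'$ is captured.* From now on, a horizontal cut multiplies the share by at least $1-o(1)$. A vertical cut in the head of $D$ multiplies it by at least $2-o(1)$. The share cannot exceed $1$, so one of the next four vertical cuts removes the head entirely.

Complete that round and two more. At most $13$ cuts have been made since the share reached $1/8$, so the mass stays above $2^{-17}\omega$. During the last two rounds, the part of the node outside $D'$ has mass at most $\omega^2$, less than a third of the total. Both horizontal cuts in these rounds therefore pass through $I'$, whichever sides we choose. Choose the upper side at the first and the lower side at the second. The resulting node lies in $D'$ and captures it.

**Step 3: many leaves are long.** By Step 2, at least $(c_0H/2)^i$ rods of generation $i$ are captured in every section. Let $C_1h^2$ exceed the mass of every planar leaf, and let $i$ be the largest integer with $c_0(\omega/2)^i\ge C_1h^2$.

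The capturing nodes of generation $i$ then belong to the actual tree, and they lie a bounded number of cuts above its leaves. Their first side has length at least $c_02^{-i}$, so the leaves below them have $h_1(L)\ge c2^{-i}$. From here on, $c$ and $C$ may depend on $H$.

Let $U_i$ be the set of $x\in[0,1]^d$ whose second coordinate lies in the interval of some rod of generation $i$. Integrating over sections shows that the leaves $L\subset U_i$ with $h_1(L)\ge c2^{-i}$ have total mass at least $c(c_0H\omega/4)^i$.

For $m=c_1x_1^{q+1}$, rescaling along each line parallel to the first axis gives

$$\int_L(m-\Pi_bm)^2d\mu\ge c\,h_1(L)^{2q+2}\mu(L).$$

We have $i=2\log(1/h)/\log(2/\omega)+O(1)$. With $c_2=c_02^{-2q-4}$, as $H\to\infty$,

$$\frac{2\log(1/(c_2H\omega))}{\log(2/\omega)}\to\frac{2+2\eta}{2+\eta}<1+\eta,\qquad\frac{2\log H}{\log(2/\omega)}\to\frac2{2+\eta}>1-\eta.$$

So we can fix $H$ such that, for every tree $b$,

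$$\sum_{L\subset U_i}\int_L(m-\Pi_bm)^2d\mu\ge c(c_2H\omega)^i\ge c\,h^{1+\eta},\qquad H^i\ge c\,h^{-1+\eta}.\tag{D.3}$$

**Step 4: averaging does not remove the bias.** Different trees may capture different rods, so we test all of them against one function. Let $l$ be the largest integer with $H^l\le h^{-1+2\eta}$, and put $U=U_l$. By (D.3), $l\le i$ for large $N$, so $U\supset U_i$. Also

$$\mu(U)\le C(H\omega)^l\le CH^{-l}\le Ch^{1-2\eta}.$$

Decompose $\langle m\mathbf 1_U,\,m-\Pi_bm\rangle$ over the leaves. By orthogonality, a leaf inside $U$ contributes $\int_L(m-\Pi_bm)^2d\mu\ge0$.

Any other contributing leaf crosses one of the $2H^l$ hyperplanes $\{x_2=\text{const}\}$ that bound $U$. Comparison with a constant fit gives $\int_L(m-\Pi_bm)^2d\mu\le Ch_1(L)^2\mu(L)$. By Cauchy–Schwarz, the contribution of such a leaf is at most

$$C\mu(L)h_1(L)\le Ch^2\prod_{j\ne2}h_j(L)$$

in absolute value. These products sum to at most $1$ over the leaves crossing a given hyperplane. Hence, for every $b$,

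$$\langle m\mathbf 1_U,\,m-\Pi_bm\rangle\ge c\,h^{1+\eta}-CH^lh^2\ge c'h^{1+\eta}.$$

Average over $b$. By Lemma S.1(iv), replacing the average of the $\Pi_bm$ by $\overline m$ costs at most $C\zeta h^{1-2\eta}$. This is $o(h^{1+\eta})$, because $k\ge N^{1/(d+1)}$ and $\eta\le1/10$. Cauchy–Schwarz now gives

$$\mathcal R\ge\|\overline m-m\|^2\ge\frac{c\,h^{2+2\eta}}{\mu(U)}\ge c\,h^{1+4\eta}\ge cN^{-(1+4\eta)/(d+1)}.$$

Choosing $\eta$ small proves the theorem. ∎

## E Proofs of the auxiliary lemmas

**Proof of Lemma S.1.** Let $\mu_n$ be the empirical law of one subsample. For any fixed $K$, we claim that with probability at least $1-N^{-K}$,

$$\Big|\int_R\phi P\,d(\mu_n-\mu)\Big|\le C\|\phi\|_\infty\sup_R|P|\,\Big(\sqrt{\frac{\mu(R)\log N}n}+\frac{\log N}n\Big)\tag{E.1}$$

for all rectangles $R$, all polynomials $P$ of degree at most $2q$, and $\phi\in\{1,m\}$.

First let $R$ have corners on the grid of mesh $N^{-2}$, and let $P$ be a monomial in the coordinates that rescale $R$ to the unit cube. There are polynomially many such choices, so Bernstein's inequality and a union bound give (E.1). Equivalence of norms on polynomials of bounded degree extends it to all $P$.

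A general rectangle differs from the largest grid rectangle inside it, which may be empty, by a subset of $2d$ grid slabs of width $N^{-2}$. Each slab has mass $O(\log N/n)$ under both $\mu$ and $\mu_n$. This proves (E.1). Taking $K$ large makes it hold w.h.p. for all $B$ subsamples and, by the same argument, for the full sample. Part (ii) follows.

A node $R$ of depth $t$ holds $n2^{-t}+O(1)$ chosen points, and at least $\log^2N$ of them. So (E.1) gives $\mu(R)=2^{-t}(1+O(\zeta_t))$, where $\zeta_t=(2^t\log N/n)^{1/2}$. Since $\sum_{t\le T}\zeta_t\le C\zeta$, part (i) follows.

On a leaf $L$, let $v$ be the vector of distinct rescaled monomials of degree at most $q$. The matrix $G=\int vv^\top d\mu(\cdot\mid L)$ dominates $\Lambda^{-1}$ times the corresponding matrix for the uniform law, which is fixed and positive definite. By (E.1), its empirical version is $\widehat G=G+O(\zeta)$. The nonzero weights are

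$$W_{bi}(x)=\frac{v(x)^\top\widehat G^{-1}v(X_i)}{n\mu_n(L)},$$

which gives (iii). Also by (E.1), the empirical and population means of $vm$ on $L$ differ by $O(\zeta\|m\|_\infty)$. This gives (iv). ∎

**Proof of Lemma S.2.** The weights do not depend on the responses. By Assumption 2,

$$\mathcal R-\|\overline m-m\|^2\asymp\int\sum_iW_i(x)^2\,d\mu(x).$$

A leaf has fewer than $2k$ chosen points, so Lemma S.1(iii) gives $\sum_i|W_{bi}(x)|\le C$. Hence $\sum_iW_i^2\le\max_i|W_i|\sum_i|W_i|\le C/k$.

The weights of a tree reproduce polynomials of degree at most $q$. Taylor expansion at $x$ therefore bounds the bias of tree $b$ by $C\operatorname{diam}(L_b(x))^s$. Jensen's inequality over the trees gives the stated bound on $\|\overline m-m\|^2$.

It remains to bound the variance from below. Let $Z_x$ be the cube $x+[-Kh,Kh]^d$, and let $\varphi(x)$ be the fraction of trees with $L_b(x)\not\subset Z_x$. By (A.1) with $p=1$ and Markov's inequality, $\int\varphi\,d\mu\le C/K$. Moreover,

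$$\sum_iW_i(x)=1,\qquad\sum_{X_i\notin Z_x}|W_i(x)|\le C\varphi(x).$$

For a large constant $K$, it follows that $\sum_{X_i\in Z_x}W_i(x)\ge1/2$ on a set of $\mu$-measure at least $1/2$. By Lemma S.1(ii), $Z_x$ contains at most $Ck$ sample points. Cauchy–Schwarz gives $\sum_iW_i(x)^2\ge c/k$ on that set. ∎

**Proof of Lemma S.3.**

**Step 1: the density.** We construct nested partitions $\mathcal Q_t$ of the cube into $2^{dt}$ boxes. Each $Q\in\mathcal Q_t$ carries a history of $t$ tosses, and hence values $a(Q)$ and $g(Q)$ of the pair.

Suppose the next step after this history is $g\to g(1\pm\theta)$. Divide one side of $Q$ in the proportions $(1+\theta):(1-\theta)$, using side 1 if the step is active and side 2 if it is passive. Bisect all other sides. Each of the $2^d$ sub-boxes receives the toss corresponding to its part of the unequally divided side. By induction,

$$|Q|=2^{-dt}g(Q),\qquad h_1(Q)=2^{-t}a(Q).$$

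The functions equal to $1/g(Q)$ on $Q\in\mathcal Q_t$ form a martingale under Lebesgue measure, with values in $[\Lambda^{-1/2},\Lambda^{1/2}]$. Its limit is a density $f\in\mathcal F(\Lambda)$ with $\mu(Q)=2^{-dt}$ for every $Q\in\mathcal Q_t$. Under $\mu$, the tosses are independent and fair. Since $1-\theta\ge1/\Lambda$, each division leaves at least a fraction $1/(2\Lambda)$ of the side.

**Step 2: every tree follows these boxes for $\tau$ rounds.** The $d$ divisions of a box form a product grid with cells of equal mass. They can thus be made in any order, and each one bisects the mass. Associate with a sample node $\widehat R$ the ideal node $R$ reached by the same directions and the same choices of side, using these divisions. At depth $d\tau$ this gives a bijection between the nodes $\widehat Q$ of the tree and the boxes $Q\in\mathcal Q_\tau$.

Along a path, let $e_t$ be the largest distance between corresponding endpoints of $\widehat R$ and $R$ at depth $t$, each distance divided by the corresponding side of $R$. While $e_t\le1$, we have $\mu(R\triangle\widehat R)\le K_1e_t\mu(R)$, where $K_1$ depends only on $d$ and $\Lambda$. If the sample cut is at $x_j=\widehat y$, Lemma S.1(i) gives

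$$\big|\mu(R\cap\{x_j\le\widehat y\})-\mu(R)/2\big|\le(2K_1e_t+C\zeta)\mu(R).$$

When the factor in parentheses is below $1/2$, the point $\widehat y$ is within $\Lambda(2K_1e_t+C\zeta)h_j(R)$ of the ideal cut. Hence $e_{t+1}\le Ke_t+C\zeta$ for some $K=K(d,\Lambda)\ge2$.

Because $k\ge N^{s/(2s+d)}$, we can choose $c_*$ so small that

$$K^{d\tau}\zeta\to0,\qquad2^{s\tau}\zeta\to0,\qquad(4\Lambda)^\tau h\to0.\tag{E.2}$$

Starting from $e_0=0$, induction then gives $e_{d\tau}=o(1)$, uniformly over paths and trees.

**Step 3: the regression function.** Put $u=2^\tau h$. For $Q\in\mathcal Q_\tau$ put

$$\ell_Q=u\,h_1(Q)=h\,a(Q).$$

By (E.2), $u\to0$ and $\ell_Q\le u\le(2\Lambda)^{-\tau}\le\min_jh_j(Q)$.

Write $Q/2$ and $Q/4$ for the concentric copies of $Q$ scaled by $1/2$ and $1/4$. Let $\chi_Q$ be a fixed smooth cutoff rescaled to $Q$, supported in its interior and equal to $1$ on $Q/2$. Define

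$$m_Q(x)=c_1\ell_Q^s\,\chi_Q(x)\sin(x_1/\ell_Q).$$

The derivatives of $m_Q$ of order $j\le q+1$ are bounded by $Cc_1\ell_Q^{s-j}$. So those of order $q$ change between $x$ and $x'$ by at most

$$Cc_1\min\{\ell_Q^\beta,\ \ell_Q^{\beta-1}\|x-x'\|\}\le Cc_1\|x-x'\|^\beta.$$

The supports are disjoint. For small $c_1$, therefore, each $m_Q$ and the sum $\sum_Qm_Q$ belong to $\mathcal H^{q,\beta}$.

**Step 4: no tree can fit $m_Q$.** Apply (A.1) with $p=1$ to the node $\widehat Q$. By Markov's inequality, outside a fraction $C/K'$ of its mass, the leaves satisfy

$$h_j(L)\le K'u\,h_j(Q)\quad\text{for all }j.\tag{E.3}$$

By Step 2, $Q/4$ lies in $\widehat Q$ and carries a fixed positive fraction of its mass. For a large constant $K'$, the leaves that meet $Q/4$ and satisfy (E.3) thus have total mass at least $c\mu(Q)$. They lie in $Q/2$, since $u\to0$.

Every leaf has volume at least $ch^d\ge c'u^d|Q|$. Combining this with (E.3) for $j\ge2$ gives $h_1(L)\ge c_3\ell_Q$ for these leaves, with a constant $c_3>0$.

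On an interval of length $c_3$, the mean squared distance from the sine function to the polynomials of degree at most $q$ is positive. By periodicity and compactness, it is bounded below uniformly in the position of the interval. Subdivision extends the bound to longer intervals. Applying it along lines parallel to the first axis gives

$$\int_Q(m-\Pi_bm)^2d\mu\ge c\,\ell_Q^{2s}\mu(Q)\tag{E.4}$$

for every tree $b$ and every $m$ that agrees with $m_Q$ on $Q$.

**Step 5: averaging.** Let $\overline\Pi=B^{-1}\sum_b\Pi_b$. Each $\Pi_b$ is an orthogonal projection, so

$$\langle m,\,m-\overline\Pi m\rangle=\frac1B\sum_b\|m-\Pi_bm\|^2.\tag{E.5}$$

For (i), take $m=\sum_Qm_Q$ and put

$$V=\sum_Q\ell_Q^{2s}\mu(Q)=h^{2s}\,\mathbb Ea_\tau^{2s}.$$

Then $\|m\|^2\le CV$, while (E.4) shows that (E.5) is at least $cV$. By Cauchy–Schwarz, $\|m-\overline\Pi m\|\ge c\sqrt V$.

Each history has probability $2^{-\tau}$, so $\|m\|_\infty^2\le C2^\tau V$. Lemma S.1(iv) and (E.2) then give $\|\overline m-\overline\Pi m\|\le C\zeta2^{\tau/2}\sqrt V=o(\sqrt V)$. This proves (i).

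For (ii), take $m=m_Q$ for a box that maximizes $a(Q)$. Then $\int|m|\,d\mu\le C\ell_Q^s\mu(Q)$, so (E.4) and (E.5) give $\|m-\overline\Pi m\|_\infty\ge c\ell_Q^s$. By Lemma S.1(iv), replacing $\overline\Pi m$ by $\overline m$ costs only $O(\zeta\ell_Q^s)$. ∎
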